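\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,lined,ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\ii}{\mathrm i}
\newcommand{\stack}[2]{\big[\begin{smallmatrix}#1\\#2\end{smallmatrix}\big]}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
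\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Data informativity for feedback rectification with free eigenvalues: an exact test and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize when noise-free input--state data of a switched linear system are informative for feedback rectification if some or all closed-loop eigenvalues are only confined to a bounded region. The criterion is a single rank condition and covers complex eigenvalues. For $n$ states, $m$ inputs, $Q$ modes and regions such as disks or intervals, it can be decided with $(nQ)^{O(\min\{Q,m\})}$ arithmetic operations and univariate root computations, apart from linear algebra on the data. For rational data and eigenvalues in a real interval, we also give a bit-model algorithm that either returns a rectification whose conditioning is optimal up to a factor $5n$ or certifies that a given conditioning bound cannot be met. It is polynomial if $Q$ or $m$ is fixed. The general problem is NP-hard, and under the exponential time hypothesis the exponent in the bit model can be neither $o(Q)$ nor $o(m)$.
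\end{abstract}

\section{Introduction}
A switched linear system changes between finitely many linear modes. Stability of each mode does not imply stability under arbitrary switching, so the modes have to be stabilized jointly. A convenient certificate for this is a common quadratic Lyapunov function (CQLF), see~\cite{Liberzon}.

One way to obtain a CQLF is to use the freedom in the closed-loop eigenvectors described by Moore~\cite{Moore}. In~\cite{HBF}, the modes are triangularized by assigning common eigenvectors one at a time, and \cite{HB,Hai16} give conditions under which this succeeds generically. \emph{Feedback rectification} asks for a whole basis of common eigenvectors. For two known modes, Honecker et al.~\cite[Proposition~3.3]{HGWTR} show that rectification over a set of real eigenvalue pairs is possible if and only if the assignable vectors span the state space. For complex eigenvalues they prove that this condition is necessary and leave the converse open~\cite[Remark~3.4]{HGWTR}. They also parameterize the assignable vectors on a dense set of eigenvalue pairs.

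Schmitz, Gernandt, Honecker and Worthmann~\cite{SGHW} brought the problem into the informativity framework of~\cite{vW}. Their main result \cite[Theorem~9]{SGHW} characterizes informativity when all $nQ$ closed-loop eigenvalues are prescribed. It has since been extended to noisy data, again with prescribed eigenvalues~\cite{GSHW}. However, suitable eigenvalues may be hard to guess. Even for two controllable modes, only finitely many choices may be feasible, see Section~\ref{sec:example}. For free eigenvalues, \cite[Subsection~3.3]{SGHW} applies a local method to a nonconvex program, and a failure of this method allows no conclusion about the data. The program has $2n^2+nQ$ unknowns, and the bounds for general decision procedures are exponential in this number. Solvers for rectangular multiparameter eigenvalue problems~\cite{HKP} address a related task, but for pencils of a special size and of full normal rank.

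In this paper, we solve the problem with free eigenvalues for noise-free data, without assuming controllability, genericity or persistency of excitation. With $\kappa:=\min\{Q,m+1\}$, our contributions are the following.
\begin{itemize}
\item We characterize informativity when $p$ eigenvalue tuples are prescribed and the other $n-p$ range over a bounded region (Theorem~\ref{thm:criterion}). The case $p=n$ recovers \cite[Theorem~9]{SGHW}.
\item For semialgebraic regions of bounded description size, we decide the criterion and construct the eigenstructure with $(nQ)^{O(\kappa)}$ operations on real numbers, including univariate root finding (Theorem~\ref{thm:algorithm}). This is polynomial for a fixed number of modes, and also for a fixed number of inputs.
\item For rational data and real eigenvalues, we approximate the global optimum of the program in~\cite{SGHW} within a factor $5n$, or certify that it exceeds a given bound. The bit complexity has exponent $O(\kappa)$ (Theorem~\ref{thm:bit}).
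\item We prove NP-hardness and show that, under the exponential time hypothesis, no Turing algorithm achieves an exponent $o(Q)$ or $o(m)$ (Corollary~\ref{cor:hard}).
\item We show that the spanning condition of~\cite{HGWTR} is not sufficient for complex eigenvalues, even for the unit disk and two controllable modes.
\end{itemize}

Section~\ref{sec:prelim} collects the setting and two algorithmic tools. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} some open questions.\\

\noindent\textbf{Notation}.
We write $\cQ=\{1,\dots,Q\}$ and assume $n\ge2$, $m\ge1$. The symbols $A^\top$, $A^*$, $A^\dagger$, $\|A\|$ and $\|A\|_{\mathrm F}$ stand for transpose, conjugate transpose, pseudoinverse, spectral norm and Frobenius norm. Kernels and images are taken over $\C$, and $e_i$ is the $i$th unit vector. We set $a\wedge b:=ab^\top-ba^\top$. A list of tuples $\bl_i=(\lambda_{1,i},\dots,\lambda_{Q,i})\in\C^Q$ is \emph{self-conjugate} if $\bl_{\pi(i)}=\overline{\bl_i}$ for some involution $\pi$. Associated vectors $v_i$ are \emph{conjugation-compatible} if, in addition, $v_{\pi(i)}=\overline{v_i}$.

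\section{Preliminaries}
\label{sec:prelim}
Subsection~\ref{ssec:data} describes the setting of~\cite{SGHW}, and Subsection~\ref{ssec:tools} states the results on which our algorithms rely.

\subsection{Data and assignable vectors}
\label{ssec:data}
Consider $x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k$ with unknown $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times m}$, under a feedback $u_k=F_{\sigma(k)}x_k$. If $A_q+B_qF_q=V\Lambda_qV^{-1}$ with diagonal $\Lambda_q$ and $\|\Lambda_q\|<1$ for all $q\in\cQ$, then $x\mapsto\|V^{-1}x\|^2$ is a CQLF of the closed loop.

One trajectory of each mode is recorded in the matrices
\[
U_q=[\,u_{q,0}\ \cdots\ u_{q,T_q-1}\,],\quad
X_q=[\,x_{q,0}\ \cdots\ x_{q,T_q-1}\,],\quad
X_q^+=[\,x_{q,1}\ \cdots\ x_{q,T_q}\,].
\]
The sets $\Sigma_q:=\{(A,B):X_q^+=AX_q+BU_q\}$ of consistent real systems are assumed to be nonempty. As in~\cite{SGHW}, choose a real matrix $L_q=[\,L_{q,0}\ L_{q,1}\,]$ with at most $2n$ rows such that
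\[
\ker L_q=\mathcal R_q:=\im\begin{bmatrix}X_q\\X_q^+\end{bmatrix}.
\]
For $\lambda\in\C$ and $\bl=(\lambda_1,\dots,\lambda_Q)\in\C^Q$, let $\Phi_q(\lambda):=L_{q,0}+\lambda L_{q,1}$ and
\[
\cE_q(\lambda):=\ker\Phi_q(\lambda)=\big\{v:\stack{v}{\lambda v}\in\mathcal R_q\big\},
\qquad
\cE(\bl):=\bigcap_{q\in\cQ}\cE_q(\lambda_q).
\]
We call the elements of $\cE(\bl)$ \emph{assignable with} $\bl$. Since the data are real, $\cE(\overline\bl)=\overline{\cE(\bl)}$. By \cite[Theorem~9 and Corollary~10]{SGHW}, the data are informative for rectification with prescribed tuples $\bl_1,\dots,\bl_n$ exactly if $\C^n$ has a conjugation-compatible basis of vectors $v_i\in\cE(\bl_i)$.

\subsection{Sign conditions and matroid parity}
\label{ssec:tools}
By an \emph{operation} we mean an exact arithmetic operation or comparison of real numbers, or the computation of the roots of a univariate polynomial. Bit complexity is treated separately in Subsections~\ref{ssec:bit} and~\ref{ssec:hard}.

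The first tool is due to Basu, Pollack and Roy, see \cite{BPR98} and \cite[Chapter~13]{BPR}.

\begin{proposition}
\label{prop:bpr}
Given $s$ real polynomials of degree at most $d$ in $k$ variables, where $d\ge2$, all sign vectors that they attain on $\R^k$, and one point for each sign vector, can be computed with $(sd)^{O(k)}$ operations. Each point is given by rational functions evaluated at a root of a univariate polynomial of degree $d^{O(k)}$. For integer coefficients of bit length at most $\tau$, these descriptions can be computed in $\tau^{O(1)}(sd)^{O(k)}$ bit operations.
\end{proposition}

Let $(a_j,b_j)$, $j=1,\dots,s$, be pairs of vectors in $\C^{2h}$. A \emph{parity base} is a selection of $h$ pairs whose $2h$ vectors are linearly independent. Part~(a) below is an observation of Lov\'asz~\cite{Lov79}, and part~(b) is due to Lov\'asz~\cite{Lov81}; see also~\cite{GS}.

\begin{proposition}
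\label{prop:parity}
\begin{enumerate}[label=\rm(\alph*)]
\item A parity base exists if and only if some linear combination of the matrices $a_j\wedge b_j$ is nonsingular.
\item With $(sh)^{O(1)}$ operations one can find a parity base or determine that none exists.
\end{enumerate}
\end{proposition}

\section{Data-driven rectification with free eigenvalues}
\label{sec:main}
We derive the informativity criterion in Subsection~\ref{ssec:criterion} and turn it into a finite test in Subsection~\ref{ssec:algorithm}. Subsection~\ref{ssec:bit} deals with conditioning and bit complexity, and Subsection~\ref{ssec:hard} with lower bounds.

\subsection{Data informativity over a region}
\label{ssec:criterion}
A \emph{region} is a product $\Omega=\Omega_1\times\dots\times\Omega_Q$ of nonempty bounded subsets of $\C$ that are symmetric about the real axis. Let $0\le p\le n$, and let $\bl_1,\dots,\bl_p\in\C^Q$ be a self-conjugate list of prescribed tuples.

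\begin{definition}
\label{def:inf}
The data are \emph{informative for rectification over $\Omega$ with $\bl_1,\dots,\bl_p$} if there are $F_q\in\R^{m\times n}$ with the following property. For every choice of $(A_q,B_q)\in\Sigma_q$, $q\in\cQ$, there are a basis $v_1,\dots,v_n$ of $\C^n$ and tuples $\bl_{p+1},\dots,\bl_n\in\Omega$ such that
\[
(A_q+B_qF_q)v_i=\lambda_{q,i}v_i,\qquad q\in\cQ,\quad i=1,\dots,n.
\]
For $p=0$, we say that the data are \emph{informative over $\Omega$}.
\end{definition}

In contrast to~\cite{SGHW}, the basis may depend on the consistent system, and so may the free tuples.

Nonreal eigenvectors enter a basis two at a time. We record this by skew-symmetric matrices. For $\Gamma\subseteq\C^Q$, let $\mathcal A(\Gamma)$ be the set of real vectors that are assignable with a tuple in $\Gamma\cap\R^Q$. A pair $(a,b)$ of real vectors is called \emph{admissible} if $a,b\in\mathcal A(\Omega)$, or if $a+\ii b$ is assignable with a tuple in $\Omega$. Define
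\[
\mathcal W(\Gamma):=\spn_\R\mathcal A(\Gamma),\qquad
\mathcal K(\Omega):=\spn_\R\{a\wedge b:(a,b)\text{ admissible}\}.
\]
Put $\mathcal S_i:=\cE(\bl_i)$ for $i\le p$. If $n-p$ is even, let $r:=p$. Otherwise, let $r:=p+1$ and $\mathcal S_r:=\mathcal W(\Omega)$.

\begin{theorem}
\label{thm:criterion}
For a region $\Omega$ and a self-conjugate list $\bl_1,\dots,\bl_p$, the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item the data are informative for rectification over $\Omega$ with $\bl_1,\dots,\bl_p$;
\item there are $K\in\mathcal K(\Omega)$ and $S=[\,s_1\ \cdots\ s_r\,]$ with $s_i\in\mathcal S_i$ such that
\begin{equation}
\label{eq:rank}
\rank\begin{bmatrix}K&S\\-S^\top&0\end{bmatrix}=n+r;
\end{equation}
\item there are $\bl_{p+1},\dots,\bl_n\in\Omega$ and a conjugation-compatible basis of vectors $v_i\in\cE(\bl_i)$, $i=1,\dots,n$.
\end{enumerate}
Given {\rm(iii)}, let $V=[\,v_1\ \cdots\ v_n\,]$ and $\Lambda_q=\operatorname{diag}(\lambda_{q,1},\dots,\lambda_{q,n})$. Then
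\begin{equation}
\label{eq:F}
F_q=U_q\begin{bmatrix}X_q\\X_q^+\end{bmatrix}^\dagger\begin{bmatrix}I_n\\V\Lambda_qV^{-1}\end{bmatrix}
\end{equation}
is real, and $A+BF_q=V\Lambda_qV^{-1}$ for all $(A,B)\in\Sigma_q$.
\end{theorem}

\begin{proof}
We regard $\C^n$ as the span of the first $n$ unit vectors of $\C^{n+r}$. The matrix in~\eqref{eq:rank} is then $K+\sum_{i=1}^r s_i\wedge e_{n+i}$.

(i)$\Rightarrow$(ii). Fix $(A_q,B_q)\in\Sigma_q$ and put $M_q=A_q+B_qF_q$. We begin with an argument from~\cite{vW}. Let $\Delta\in\R^{n\times(n+m)}$ satisfy $\Delta\stack{X_q}{U_q}=0$, and let $D=\Delta\stack{I_n}{F_q}$. For every $t\in\R$, the system $[\,A_q\ B_q\,]+tD^\top\Delta$ is consistent, and its closed-loop matrix has trace $\tr M_q+t\|D\|_{\mathrm F}^2$. This trace is bounded in $t$ because $\Omega$ is bounded, so $D=0$. Hence $\stack{I_n}{F_q}=\stack{X_q}{U_q}G_q$ for some $G_q$, and therefore $\stack{I_n}{M_q}=\stack{X_q}{X_q^+}G_q$. Thus every common eigenvector of the $M_q$ is assignable with its eigenvalue tuple.

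Take $v_i$ and $\bl_i$ as in Definition~\ref{def:inf}. The $M_q$ are real, so their joint eigenspaces for $\bl$ and $\overline\bl$ are conjugate. Hence $\bl$ and $\overline\bl$ occur equally often among $\bl_1,\dots,\bl_n$. The same holds among the prescribed tuples, and thus among the free ones. After changing bases within the joint eigenspaces, we may assume that $v_{p+1},\dots,v_n$ consist of conjugate pairs and of real vectors with real tuples.

Replace each of these conjugate pairs by its real and imaginary parts, and group the real vectors in pairs. If $n-p$ is odd, one real vector is left over, and we call it $s_r$. Set $s_i=v_i$ for $i\le p$. This yields admissible pairs $(a_j,b_j)$ which, together with the pairs $(s_i,e_{n+i})$, form a parity base. For $K=\sum_ja_j\wedge b_j$, the matrix in~\eqref{eq:rank} is congruent to a direct sum of blocks $\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]$, and so it is nonsingular.

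(ii)$\Rightarrow$(iii). Expand $K$ in terms of admissible pairs. If $r>p$, also expand $s_r$ in terms of vectors in $\mathcal A(\Omega)$. Proposition~\ref{prop:parity}(a) yields a parity base consisting of admissible pairs and of pairs $(s,e_{n+i})$, where $s\in\cE(\bl_i)$ for $i\le p$ and $s\in\mathcal A(\Omega)$ for $i>p$. Each $e_{n+i}$ occurs exactly once in it. Deleting these unit vectors leaves a basis of $\C^n$. We again write $s_i$ for the partner of $e_{n+i}$.

For each selected admissible pair $(a,b)$ that is not contained in $\mathcal A(\Omega)$, replace $a,b$ by $a\pm\ii b$. These two vectors are assignable with conjugate tuples in $\Omega$. The $n-p$ vectors other than $s_1,\dots,s_p$ are now as required.

It remains to adjust $s_1,\dots,s_p$, which we do one orbit of their involution $\pi$ at a time. If $\pi(i)=i$, then $\Re s_i$ and $\Im s_i$ lie in $\cE(\bl_i)$. By linearity of the determinant, one of them can replace $s_i$. If $\pi(i)=j\ne i$, let $d(x,y)$ be the determinant of the current basis with $x,y$ in place of $s_i,s_j$. The vectors $v_\zeta=s_i+\zeta\overline{s_j}$ lie in $\cE(\bl_i)$, and bilinearity gives
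\[
\sum_{\zeta\in\{\pm1,\pm\ii\}}\zeta\,d(v_\zeta,\overline{v_\zeta})=4\,d(s_i,s_j)\ne0 .
\]
So one of the four pairs $(v_\zeta,\overline{v_\zeta})$ can replace $(s_i,s_j)$.

(iii)$\Rightarrow$(i). This step follows~\cite{SGHW}. By compatibility, $M_q=V\Lambda_qV^{-1}$ is real. Since $v_i\in\cE(\bl_i)$, we have $\im\stack{I_n}{M_q}\subseteq\mathcal R_q$. Hence $G_q=\stack{X_q}{X_q^+}^\dagger\stack{I_n}{M_q}$ satisfies $X_qG_q=I_n$ and $X_q^+G_q=M_q$. For $(A,B)\in\Sigma_q$, we obtain $A+BF_q=(AX_q+BU_q)G_q=M_q$.
\end{proof}

\begin{remark}
For $p=n$, condition~\eqref{eq:rank} says that $S$ is nonsingular. We recover the criterion of~\cite{SGHW} and see that conjugation compatibility can be dropped from it. Self-conjugate selections of this kind are classical for prescribed spectra, cf.~\cite{Kimura}. For $p=0$ and $\Omega\subset\R^Q$, the condition reduces to $\mathcal W(\Omega)=\R^n$, as in \cite[Proposition~3.3]{HGWTR}.
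\end{remark}

\subsection{Verification for free eigenvalues}
\label{ssec:algorithm}
We call a region \emph{simple} if each $\Omega_q$ is given by a Boolean combination of polynomial inequalities in $\Re\lambda$ and $\Im\lambda$ whose number and degrees are bounded by a fixed constant. Open or closed disks, annuli and real intervals are examples. Recall that $\kappa=\min\{Q,m+1\}$.

The spaces in Theorem~\ref{thm:criterion} are generated by possibly infinitely many tuples. To find generators, we show that neither the $n$ entries of an eigenvector nor all $Q$ eigenvalues have to be treated as unknowns.

\begin{lemma}
\label{lem:few}
Let $\rank X_q=n$ for all $q\in\cQ$. If $\cE(\bl)\ne\{0\}$, then $\cE(\bl)=\bigcap_{q\in I}\cE_q(\lambda_q)$ for some $I\subseteq\cQ$ with $1\le|I|\le\kappa$.
\end{lemma}

\begin{proof}
Consistency gives $\dim\mathcal R_q\le n+m$. On $\mathcal R_q$, the map $(x,x^+)\mapsto x^+-\lambda x$ has a kernel isomorphic to $\cE_q(\lambda)$. Its image is spanned by the vectors $x_{q,j+1}-\lambda x_{q,j}$. Together with $x_{q,0}$, these span all recorded states, and hence $\C^n$. The image therefore has dimension at least $n-1$, so $\dim\cE_q(\lambda)\le m+1$.

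Start with $I=\{1\}$, and add a mode whenever it makes the intersection smaller. The dimension starts at a value of at most $m+1$ and stays positive. Thus at most $m$ modes are added.
\end{proof}

Let $\Pi(\bl)$ denote the orthogonal projector onto $\cE(\bl)$.

\begin{lemma}
\label{lem:search}
Let $\rank X_q=n$ for all $q\in\cQ$, and let $\Omega$ be simple. Given the matrices $L_q$, a Hermitian $Z\in\C^{n\times n}$ and $\theta\ge0$, one can find $\bl\in\Omega$ with
\begin{equation}
\label{eq:search}
\|\Pi(\bl)Z\Pi(\bl)\|_{\mathrm F}>\theta,
\end{equation}
or determine that there is none, with $(nQ)^{O(\kappa)}$ operations. If all inputs are rational and of total bit length $\tau$, then $\tau^{O(\kappa)}$ bit operations suffice.
\end{lemma}

\begin{proof}
Fix $I\subseteq\cQ$ with $1\le|I|\le\kappa$ and $\nu\in\{1,\dots,n\}$. There are at most $nQ^\kappa$ such choices. The unknowns are the real and imaginary parts of $\lambda_q$, $q\in I$. As in~\cite{Decell}, we express a projector through a characteristic polynomial. Let $H=\sum_{q\in I}\Phi_q(\lambda_q)^*\Phi_q(\lambda_q)$ and write
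\[
\det(tI_n+H)=\sum_{j=0}^nc_jt^j,\qquad t\operatorname{adj}(tI_n+H)=\sum_{j=1}^nP_jt^j .
\]
The $c_j$ and the entries of the $P_j$ are polynomials of degree at most $2n$ in at most $2\kappa$ unknowns. The Faddeev--LeVerrier recursion computes them with $n^{O(\kappa)}$ operations. The matrix $H$ is Hermitian with kernel $\bigcap_{q\in I}\cE_q(\lambda_q)$. This kernel has dimension $\nu$ exactly if
\begin{equation}
\label{eq:c1}
c_0=\dots=c_{\nu-1}=0,\qquad c_\nu\ne0 .
\end{equation}
As $t\to0$, the matrix $t(tI_n+H)^{-1}$ tends to the orthogonal projector onto $\ker H$. Under~\eqref{eq:c1}, this projector therefore equals $P_\nu/c_\nu$.

For $q\notin I$, put $Y_0=L_{q,0}P_\nu$ and $Y_1=L_{q,1}P_\nu$. Then $\ker H\subseteq\cE_q(\mu)$ is equivalent to $Y_0+\mu Y_1=0$. By the equality case of the Cauchy--Schwarz inequality, such a $\mu\in\Omega_q$ exists if and only if
\begin{equation}
\label{eq:c2}
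\begin{gathered}
\|Y_0\|_{\mathrm F}^2=\|Y_1\|_{\mathrm F}^2=0,\qquad\text{or}\\
\|Y_1\|_{\mathrm F}^2>0,\quad
|\tr(Y_1^*Y_0)|^2=\|Y_0\|_{\mathrm F}^2\|Y_1\|_{\mathrm F}^2,\quad
-\frac{\tr(Y_1^*Y_0)}{\|Y_1\|_{\mathrm F}^2}\in\Omega_q .
\end{gathered}
\end{equation}
We impose \eqref{eq:c1}, condition~\eqref{eq:c2} for all $q\notin I$, and
\[
\lambda_q\in\Omega_q\quad(q\in I),\qquad \|P_\nu ZP_\nu\|_{\mathrm F}^2>\theta^2c_\nu^4 .
\]
Every solution extends to a tuple $\bl\in\Omega$ with $\cE(\bl)=\ker H$: for $q\notin I$, take any point of $\Omega_q$ in the first case of~\eqref{eq:c2}, and the displayed quotient in the second. This tuple satisfies~\eqref{eq:search}. Conversely, \eqref{eq:search} implies $\cE(\bl)\neq\{0\}$, so Lemma~\ref{lem:few} provides a solution for some $I$ and $\nu$.

After clearing the positive denominators, each system is a Boolean combination of sign conditions on $O(n+Q)$ real polynomials of degree $O(n)$ in at most $2\kappa$ variables. For rational inputs, their coefficients have polynomial bit length after multiplication by a common denominator. Both bounds now follow from Proposition~\ref{prop:bpr}.
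\end{proof}

For $\Gamma\subseteq\C^Q$, let $\mathcal H(\Gamma):=\spn_\R\{vv^*:v\in\cE(\bl),\ \bl\in\Gamma\}$. This is a subspace of the $n^2$-dimensional real space of Hermitian matrices, which we equip with the trace inner product. Algorithm~\ref{alg} uses Lemma~\ref{lem:search} to collect generators of $\mathcal H(\Omega)$ and $\mathcal W(\Omega)$.

\begin{algorithm}[t]
\caption{Exact test for rectification over a region}
\label{alg}
\KwData{Consistent data, a simple region $\Omega$, a self-conjugate list $\bl_1,\dots,\bl_p$.}
\KwResult{Rectifying feedbacks, or the answer ``not informative''.}
\lIf{$\rank X_q<n$ for some $q$}{\Return{not informative}}
compute $L_1,\dots,L_Q$ and set $\Gamma\gets\emptyset$\;
\While{$\Pi(\bl)Z\Pi(\bl)\ne0$ for some $\bl\in\Omega$ and some $Z$ in a basis of $\mathcal H(\Gamma)^\perp$}{add one such $\bl$ to $\Gamma$\;}
\While{$\Pi(\bl)w\ne0$ for some $\bl\in\Omega\cap\R^Q$ and some $w$ in a basis of $\mathcal W(\Gamma)^\perp$}{add one such $\bl$ to $\Gamma$\;}
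\lIf{the pairs \eqref{eq:pairs} contain no parity base}{\Return{not informative}}
convert a parity base into $V$ and $\Lambda_q$ as in the proof of Theorem~\ref{thm:criterion}\;
\Return{$V$, $\Lambda_q$ and $F_q$ from \eqref{eq:F}}\;
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
For a simple region $\Omega$, Algorithm~\ref{alg} decides whether the data are informative for rectification over $\Omega$ with $\bl_1,\dots,\bl_p$, and it returns rectifying feedbacks if they are. It collects at most $n^2+n$ tuples. Apart from the linear algebra needed for $\rank X_q$, $L_q$ and~\eqref{eq:F}, it uses $(nQ)^{O(\kappa)}$ operations.
\end{theorem}

\begin{proof}
The first line is correct because $\cE(\bl)\subseteq\im X_q$. The loop conditions are tested by Lemma~\ref{lem:search} with $\theta=0$. In the second loop we take $Z=ww^\top$ and note that $\Omega\cap\R^Q$ is either empty or a simple region.

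We have $\Pi(\bl)Z\Pi(\bl)\ne0$ if and only if $\tr(Zvv^*)\ne0$ for some $v\in\cE(\bl)$. Hence each pass of the first loop increases $\dim\mathcal H(\Gamma)$, and the loop ends after at most $n^2$ passes with $\mathcal H(\Gamma)=\mathcal H(\Omega)$. Likewise, the second loop ends after at most $n$ passes with $\mathcal W(\Gamma)=\mathcal W(\Omega)$. Lemma~\ref{lem:search} is used $O(n^4)$ times.

For every $\bl\in\Gamma$, take a basis $(y_j)$ of $\cE(\bl)$, and collect all vectors $y_j$, $y_j+y_l$ and $y_j+\ii y_l$ in a set $\mathcal Y$. By polarization, the matrices $vv^*$, $v\in\mathcal Y$, span $\mathcal H(\Omega)$. Choose a basis $\mathcal B\subseteq\mathcal A(\Gamma)$ of $\mathcal W(\Omega)$ and bases $\mathcal B_i$ of $\mathcal S_i$, with $\mathcal B_r=\mathcal B$ if $r>p$. Consider the $O(n^4)$ pairs
\begin{equation}
\label{eq:pairs}
(\Re v,\Im v)\ \ (v\in\mathcal Y),\qquad
(a,b)\ \ (a,b\in\mathcal B),\qquad
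(s,e_{n+i})\ \ (s\in\mathcal B_i,\ i\le r).
\end{equation}
The pairs of the first two kinds are admissible. Since $\Re v\wedge\Im v=-\Im(vv^*)$, their wedge products span $\mathcal K(\Omega)$. Every matrix of the form in~\eqref{eq:rank} is therefore a linear combination of the wedge products of~\eqref{eq:pairs}. If the data are informative, Theorem~\ref{thm:criterion} and Proposition~\ref{prop:parity}(a) show that a parity base exists. Conversely, the proof of (ii)$\Rightarrow$(iii) turns any parity base into a rectification by evaluating $O(n)$ determinants. Proposition~\ref{prop:parity}(b) completes the operation count.
\end{proof}

\begin{remark}
\label{rem:general}
Theorems~\ref{thm:criterion} and~\ref{thm:algorithm} also hold if the columns of the data matrices are unrelated transitions. With $X_q=[\,I_n\ 0\,]$, $U_q=[\,0\ I_m\,]$ and $X_q^+=[\,A_q\ B_q\,]$, they thus solve the model-based problem as well. Only Lemma~\ref{lem:few} uses that the data form a trajectory, and it can be replaced as follows.

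Call $(\lambda_1,\dots,\lambda_j)$, $0\le j\le Q$, \emph{large} if $\bigcap_{q\le j}\cE_q(\lambda_q)$ has dimension $d>m$. Let $j<Q$ and let $Y$ be a basis matrix of this space. Outside the spectrum of a consistent $A_{j+1}$ we have $\dim\cE_{j+1}(\lambda)\le m$. So $\Phi_{j+1}(\lambda)Y$ has a minor of order $d-m$ that is a nonzero polynomial of degree at most $d-m$. It vanishes to order at least $d'-m$ wherever $\Phi_{j+1}(\lambda)Y$ has nullity $d'>m$. Hence the sum of $d-m$ over all large tuples of length $j$ does not increase with $j$. There are thus at most $n$ large tuples of each length, and they are found successively from the roots of these minors.

In Lemma~\ref{lem:search}, we now also enumerate the longest large initial segment of $\bl$ (empty if there is none), and include its modes in $I$ with fixed eigenvalues. If modes remain, the next one reduces the dimension to at most $m$. So at most $\min\{Q,m\}$ eigenvalues are unknown.
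\end{remark}

\subsection{Conditioning and bit complexity for real eigenvalues}
\label{ssec:bit}
For rational data, the tuples in $\Gamma$ may lie in different number fields, so Theorem~\ref{thm:algorithm} does not by itself bound the bit complexity. We obtain such a bound in the setting of \cite[Subsection~3.3]{SGHW}. Let $p=0$ and $\Omega=[-\alpha,\alpha]^Q$ with rational $\alpha\in(0,1)$. The program considered there has the optimal value
\[
J_*:=\inf J(V),\qquad J(V):=\tfrac12\big(\|V\|_{\mathrm F}^2+\|V^{-1}\|_{\mathrm F}^2\big).
\]
The infimum is over all \emph{feasible} $V$, that is, nonsingular matrices with columns in $\mathcal A(\Omega)$. Note that $J(V)\ge\|V\|\|V^{-1}\|$, and that $J_*<\infty$ exactly if the data are informative over $\Omega$. We combine Lemma~\ref{lem:search} with the exchange method of Awerbuch and Kleinberg for barycentric spanners~\cite{AK}.

\begin{theorem}
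\label{thm:bit}
Let the data and $\alpha$ be rational of total bit length $\ell$, and let $\gamma\ge1$ be an integer. A deterministic algorithm with $(\ell+\log\gamma)^{O(\kappa)}$ bit operations either reports correctly that $J_*>\gamma$, or returns a feasible $V$ with $J(V)\le5nJ_*$. The entries of $V$ and the associated eigenvalues are returned as real algebraic numbers.
\end{theorem}

\begin{proof}
We may assume $\rank X_q=n$ for all $q$, since otherwise $J_*=\infty$. Put $\varepsilon=1/(4\gamma)$, $\beta=(8\gamma)^n$ and $\delta=1/(4n\beta)$. We maintain a rational matrix $\tilde V$, initially $\varepsilon I_n$, whose columns have norm at most $2$ and for which $|\det\tilde V|\ge\varepsilon^n$. By Hadamard's inequality, the rows $\tilde w_i^\top$ of $\tilde V^{-1}$ satisfy $\|\tilde w_i\|\le2^{n-1}\varepsilon^{-n}\le\beta$.

For $i=1,\dots,n$, apply Lemma~\ref{lem:search} with $Z=\tilde w_i\tilde w_i^\top$ and $\theta=9$. If it finds a tuple $\bl$, then
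\[
v_i:=\frac{\Pi(\bl)\tilde w_i}{\|\Pi(\bl)\tilde w_i\|}\in\mathcal A(\Omega),\qquad \tilde w_i^\top v_i>3 .
\]
Store $v_i$ and $\bl$, replace the $i$th column of $\tilde V$ by a dyadic vector $\tilde v_i$ with $\|\tilde v_i-v_i\|\le\delta$, and start over. The determinant is multiplied by $\tilde w_i^\top\tilde v_i>3-\beta\delta>2$. Its modulus never exceeds $2^n$, so there are at most $n\log_2(8\gamma)$ replacements.

The entries of $\tilde V$ need only $O(n\log(8\gamma))$ bits throughout. Moreover, $\Pi(\bl)\tilde w_i=P_\nu\tilde w_i/c_\nu$ is a rational function of a single point from Proposition~\ref{prop:bpr}. So $v_i$ can be approximated by univariate root refinement, in time polynomial in the size of its description and in $\log(1/\delta)$. This gives the stated running time.

On termination, $|\tilde w_i^\top v|\le3\|v\|$ for all $v\in\mathcal A(\Omega)$ and all $i$. Let $V'$ be feasible with columns $v_j'$, and let $(w_j')^\top$ be the rows of its inverse. From $\tilde w_i=\sum_j(\tilde w_i^\top v_j')w_j'$ we get $\|\tilde w_i\|\le3\sum_j\|v_j'\|\|w_j'\|\le3J(V')$. Hence
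\begin{equation}
\label{eq:w}
\|\tilde w_i\|\le3J_*,\qquad i=1,\dots,n .
\end{equation}
If some column $i$ was never replaced, then $1=\varepsilon\tilde w_i^\top e_i\le3\varepsilon J_*$, and we report $J_*>\gamma$.

Otherwise, let $V_0=[\,v_1\ \cdots\ v_n\,]=\tilde V+E$ consist of the most recently stored vectors. Then $\|E\tilde V^{-1}\|\le n\delta\beta=\frac14$. So $V_0$ is feasible, and the $i$th row of $V_0^{-1}=\tilde V^{-1}(I_n+E\tilde V^{-1})^{-1}$ has norm at most $\frac43\|\tilde w_i\|$. Multiplying the $i$th column of $V_0$ by $\|\tilde w_i\|^{1/2}$ gives a feasible $V$, and \eqref{eq:w} yields
\[
J(V)\le\tfrac12\big(1+\tfrac{16}9\big)\sum_{i=1}^n\|\tilde w_i\|\le\tfrac{25}6\,nJ_*\le5nJ_* .\qedhere
\]
\end{proof}

\subsection{Lower bounds}
\label{ssec:hard}
We now show that the exponent has to grow with both $Q$ and $m$. The data sets below identify the system, so the difficulty is not caused by a lack of data. Let $\mathbb D$ be the open unit disk and $\overline{\mathbb D}$ its closure.

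\begin{theorem}
\label{thm:hard}
Fix a rational $\alpha\in(0,1)$. Given a graph with $N$ vertices and at least one edge, and $2\le k\le N$, one can construct in time $N^{O(1)}$ two rational data sets, one with $Q=k+1$ and one with $m=n=2k+1$. Each consists of one trajectory per mode, satisfies $\rank\stack{X_q}{U_q}=n+m$ for all $q$, and has the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item If the graph has a clique of size $k$, the data are informative over $[-\alpha,\alpha]^Q$, and $V$ can be chosen rational of bit length $N^{O(1)}$.
\item Otherwise, the data are not informative over $\overline{\mathbb D}^Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the vertices be $1,\dots,N$, and write $a\sim b$ for adjacency. We specify each mode by equations $\lambda Cv=Dv$, where $C$ and $D$ are rational and $C$ has full row rank. It is realized with $m=n$, $A=C^\dagger D$ and $B=I_n-C^\dagger C$. For data of rank $n+m$ we then have $\mathcal R_q=\{(x,x^+):Cx^+=Dx\}$, so the equations describe $\cE_q(\lambda)$.

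If the mode is controllable, such data are obtained from one trajectory as follows. Steer successively to each $e_i$ and apply $u=0$ there. Then steer repeatedly to the origin and apply each $u=e_i$. All unit vectors now occur as columns of $\stack{X_q}{U_q}$. Each steering segment takes at most $n$ steps and is found from a rational linear system of polynomial size.

\emph{Few modes.} Put $c_a=\alpha a/N$. The state is $v=(t,y,z^1,\dots,z^k,w)$. Here $t$ is a scalar, and $y$ and each $z^l$ are indexed by the quadruples $(i,j,a,b)$ with $1\le i<j\le k$ and $a\sim b$. Let $f(t,y,z)$ be the vector of all linear forms
\[
\sum_{a\sim b}y_{ijab}-t,\qquad z^i_{ijab}-c_ay_{ijab},\qquad z^j_{ijab}-c_by_{ijab},
\]
and let $w$ have the same length as $f$. The $k+1$ modes are
\[
\lambda_iy=z^i\quad(i=1,\dots,k),\qquad\qquad
\lambda_{k+1}\begin{bmatrix}t\\w\end{bmatrix}=\begin{bmatrix}0\\f(t,y,z)\end{bmatrix}.
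\]
In the first $k$ modes, $y^+=z^i$ and all other coordinates are actuated, so these modes are controllable. In the last mode, all successor states lie in the hyperplane $t=0$. The restriction to this hyperplane is controllable, because $y,z$ are actuated and $f(0,\cdot,\cdot)$ is surjective. Hence the above experiment works if it starts at the unit vector in direction $t$.

Let $t=0$, let $y$ be a coordinate vector, and let $\lambda_1,\dots,\lambda_k\in\{0,\alpha\}$. With $z^i=\lambda_iy$, $\lambda_{k+1}=\alpha$ and $w=f(0,y,z)/\alpha$, we obtain an assignable vector. The coordinate vectors of the $w$-block are assignable with $\bl=0$. These vectors together span the hyperplane $t=0$.

If $a_1,\dots,a_k$ is a clique, take $t=1$, $y_{ija_ia_j}=1$ for $i<j$, and all other entries of $y$ equal to zero. With $\lambda_i=c_{a_i}$, $z^i=\lambda_iy$, $\lambda_{k+1}=0$ and $w=0$, this gives an assignable vector outside the hyperplane, which proves~(a). Conversely, let $v$ be assignable with any complex tuple, and let $t\ne0$. Then $\lambda_{k+1}=0$ and $f(t,y,z)=0$. For all $i<j$, some $y_{ijab}$ is therefore nonzero, and so $\lambda_i=c_a$ and $\lambda_j=c_b$ with $a\sim b$. The $c_a$ are distinct, so $\lambda_1,\dots,\lambda_k$ determine a clique. This proves~(b).

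\emph{Few inputs.} The state is $v=(t,y_1,z_1,\dots,y_k,z_k)$ with scalar entries. Put
\[
c=\frac{\alpha}{N+1},\qquad \rho=\frac1c,\qquad \eta=\frac c4,\qquad
\varepsilon=\frac{\alpha\eta^2}{8},\qquad h=\frac{\varepsilon}{2\rho+2}\le\frac\eta2 .
\]
Let $\mathcal G$ consist of the points $g\in h(\mathbb Z+\ii\mathbb Z)$ with $|g|\le\rho+1$ whose distance from $\{1,\dots,N\}$ is at least $\eta/2$. It has $N^{O(1)}$ elements. We use the following modes, each with its own $\lambda$:
\begin{align}
&\lambda t=cy_j,\quad \lambda y_j=cz_j, && j=1,\dots,k,\label{eq:m1}\\
&\lambda\big(z_j-2(\Re g)y_j+|g|^2t\big)=\varepsilon t, && j=1,\dots,k,\ g\in\mathcal G,\label{eq:m2}\\
&\lambda\big(N(y_i-at)+(y_j-bt)\big)=\tfrac\alpha2t, && i<j,\ a\not\sim b.\label{eq:m3}
\end{align}
The last family includes $a=b$. In each case $\lambda C-D$ has full row rank for all $\lambda$, so all modes are controllable by the Hautus test.

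Let $v\ne0$ be assignable with a tuple in $\overline{\mathbb D}^Q$. By~\eqref{eq:m1}, $t=0$ would imply $v=0$. So we may take $t=1$, and then $z_j=y_j^2$ and $|y_j|\le\rho$. Suppose that some $y_j$ has distance at least $\eta$ from $\{1,\dots,N\}$. Then there is $g\in\mathcal G$ with $|y_j-g|\le h$, and \eqref{eq:m2} gives the contradiction
\[
\varepsilon\le|y_j-g|\,|y_j-\overline g|\le h(2\rho+1)<\varepsilon .
\]
Thus $|y_j-a_j|<\eta$ for some vertices $a_1,\dots,a_k$. If $a_i\not\sim a_j$ for some $i<j$, then \eqref{eq:m3} gives $\alpha/2\le(N+1)\eta=\alpha/4$, which is impossible. Hence the $a_j$ form a clique, which proves~(b).

Now let $a_1,\dots,a_k$ be a clique. Take $t=1$, real $y_j$ with $|y_j-a_j|\le\eta/8$, and $z_j=y_j^2$. In~\eqref{eq:m1} we have $\lambda=cy_j\in[0,\alpha]$. The bracket in~\eqref{eq:m2} equals $|y_j-g|^2\ge(3\eta/8)^2\ge\varepsilon/\alpha$. The bracket in~\eqref{eq:m3} differs from the nonzero integer $N(a_i-a)+(a_j-b)$ by at most $(N+1)\eta/8<\frac12$. So all these vectors are assignable with tuples in $[-\alpha,\alpha]^Q$.

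Choose the $2k+1$ points $y=(a_1,\dots,a_k)$ and $y=(a_1,\dots,a_k)\pm\delta e_j$ with $\delta=\eta/8$. Subtracting the first of the resulting vectors from the others gives a block triangular matrix with determinant $\pm(2\delta^3)^k\ne0$. This proves~(a).
\end{proof}

The exponential time hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables. Under ETH, no algorithm decides in time $\varphi(k)N^{o(k)}$, for a computable function $\varphi$, whether a graph with $N$ vertices has a clique of size $k$~\cite{CHKX}.

\begin{corollary}
\label{cor:hard}
Let $\Omega=\mathbb D^Q$, or $\Omega=[-\alpha,\alpha]^Q$ with a fixed rational $\alpha\in(0,1)$. Deciding whether rational data of bit length $\ell$ are informative over $\Omega$ is NP-hard. Under ETH, no Turing algorithm does so in time $\varphi(Q)\,\ell^{o(Q)}$ or $\varphi(m)\,\ell^{o(m)}$ with computable $\varphi$. The same holds for the task in Theorem~\ref{thm:bit}, with $\ell+\log\gamma$ in place of $\ell$.
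\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:hard}, since $\ell=N^{O(1)}$. In case~(a) of that theorem, $J_*\le\gamma$ for an a priori bound $\gamma$ of bit length $N^{O(1)}$. In case~(b), $J_*=\infty$. With this $\gamma$, a feasible $V$ is returned exactly if a clique exists.
\end{proof}

\section{Example}
\label{sec:example}
Let $n=3$, $m=1$, $Q=2$ and $p=0$. For a real parameter $\vartheta\ne\frac12$, consider
\[
A_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0&1\\0&0&0\\-\frac\vartheta2&\vartheta-\frac12&\frac12-\vartheta\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\1\\0\end{bmatrix}.
\]
Both modes are controllable, and we use any data with $\rank\stack{X_q}{U_q}=4$. The space $\cE_1(\lambda)$ is spanned by $v(\lambda)=(1,\lambda,\lambda^2)^\top$. This vector lies in $\cE_2(\mu)$ exactly if $\mu=\lambda^2$ and
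\begin{equation}
\label{eq:quartic}
\big(\lambda^2-\lambda+\tfrac12\big)\big(\lambda^2+\lambda+\vartheta\big)=0 .
\end{equation}
So $\cE(\bl)=\{0\}$ for all but at most four tuples, and a test with prescribed eigenvalues succeeds only if three of them are hit exactly. At most two roots of~\eqref{eq:quartic} are real. Hence the program with real eigenvalues is infeasible for every $\vartheta$.

Let $\Omega=\mathbb D^2$. The roots $(1\pm\ii)/2$ contribute an admissible pair, and vectors $v(\lambda)$ for three distinct roots are linearly independent. Condition~\eqref{eq:rank} therefore holds exactly if $\mathcal W(\Omega)\ne\{0\}$, that is, if $\lambda^2+\lambda+\vartheta$ has a root in $(-1,1)$. Thus the data are informative over $\mathbb D^2$ if and only if
\[
-2<\vartheta\le\tfrac14 .
\]

For $\vartheta=-\frac34$, the matrix $A_2$ has the unstable eigenvalue $\frac32$. The roots of~\eqref{eq:quartic} in $\mathbb D$ are $\frac12$ and $(1\pm\ii)/2$, and~\eqref{eq:F} gives
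\[
F_1=F_2=\begin{bmatrix}\tfrac14&-1&\tfrac32\end{bmatrix},\qquad
A_2+B_2F_2=(A_1+B_1F_1)^2 .
\]

For $\frac14<\vartheta<1$, all four roots are nonreal, distinct and in $\mathbb D$. The assignable vectors span $\C^3$, and yet no rectification exists. Hence the converse of \cite[Proposition~3.3(b)]{HGWTR} is false.

\section{Conclusion and outlook}
\label{sec:conclusion}
For noise-free data, informativity for feedback rectification can be decided without prescribing the eigenvalues. Over simple regions, the number of operations is polynomial if the number of modes or the number of inputs is fixed, whereas the unrestricted problem is NP-hard. Our bit-complexity bound is limited to real eigenvalues and involves a conditioning threshold. We do not know whether the exact test has polynomial bit complexity for fixed $Q$ or $m$. It also remains open how to combine free eigenvalues with the noise model of~\cite{GSHW}.

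\end{document}
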